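# Guidance Cannot Replace Exploration: A Sharp Threshold for Multi-Agent Policy Gradients in Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing deviations from a stabilizing guide is known to stabilize multi-agent policy gradients (MA-PG) over linear policies in linear quadratic (LQ) games, with no exploration. We show that over nonlinear policies the relevant quantity is the product of the guidance weight $\rho$ and the exploration standard deviation $\sigma$. If $\rho\sigma$ exceeds an explicit constant, every Lipschitz game with an incrementally stable guide has a unique guided equilibrium, and MA-PG converges to it linearly from the guide. This order is sharp. We construct one smooth, fully cooperative, contracting game in which unguided policy gradients vanish asymptotically. Yet whenever $\rho\ge1$ and $\rho\sigma$ is below a constant, its guided version has no local equilibrium. The same product governs every two-player LQ game with invertible dynamics. Even when the guide is the exact Nash equilibrium, linearized MA-PG amplifies policy errors on the unit ball by $\exp(\Theta(\log^2(1/\rho\sigma)))$ as $\rho\sigma\to0$, however small the step size.

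## I. Introduction

Simultaneous policy gradient updates can avoid Nash equilibria and cycle, even in LQ games [2]. One remedy is to inject noise or reward entropy [3], [4]. Li, Qu, Choi, Sojoudi and Tomlin [1] proposed another, in which each agent pays for deviating from a model-based guide. They proved that a sufficiently large penalty makes MA-PG over linear feedback gains locally stable.

Their algorithm, however, trains neural network policies in nonlinear games. They suggest that the stability result may extend to this setting, and they leave open how guidance and exploration interact. We therefore ask: *when policies may be nonlinear, how much guidance is needed at a given level of exploration?*

The answer is $\rho\asymp1/\sigma$. A ripple in one agent's policy changes another agent's value at first order. The second agent's gradient differentiates this change, and so multiplies the ripple by its frequency. Guidance divides the response by $\rho$, and exploration suppresses frequencies above $1/\sigma$. Heuristically, each stage of the game therefore has gain $1/(\rho\sigma)$. Linear policies contain no ripples, so an analysis of feedback gains cannot detect this effect. Our contributions make it rigorous:

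1. For LQ games, we give matching upper and lower bounds on the logarithm of the error amplification of linearized guided MA-PG (Theorem 1).
2. For nonlinear and possibly nonsmooth games, we prove existence, uniqueness and robust linear convergence when $\rho\sigma\ge C$. The constant has no explicit dependence on the state or action dimension (Theorem 2).
3. We construct a single smooth cooperative game in which guidance destroys every local equilibrium whenever $\rho\ge1$ and $\rho\sigma\le c$. Without exploration, this happens for every $\rho>0$ (Theorem 3).

## II. Related works

**Policy gradients in LQ games.** Mazumdar et al. [2] found equilibria that MA-PG avoids. Thömmes et al. [5] study how local stability depends on the gradient metric. Hambly et al. [3] prove finite-horizon convergence under sufficient system noise. These works and the closest earlier result, [1, Proposition 1], concern linear policies.

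**Regularization toward a prior.** Lidard et al. [6] solve LQ games with a Kullback–Leibler (KL) penalty and treat nonlinear games by local approximation. Linear convergence under strong regularization is known for finite-horizon LQ games [4] and finite static games [7]. Theorem 2 uses a contraction argument in the same spirit, with the performance difference identity [8] and Gaussian smoothing [9]. In zero-sum games, Perolat et al. [10] regularize both rewards so that the game stays zero-sum. Theorem 3 shows what can happen when a penalty does not preserve the structure of the game.

**Loss of derivatives.** Laine et al. [11] observe that the feedback Nash conditions involve one more derivative for each additional stage. In continuous time, the Hamilton–Jacobi systems of non-cooperative games can be ill-posed [12]. Our lower bounds build on this phenomenon. The growth rate $\exp(c\log^2 z)$ is familiar from the pantograph equation [13]. To our knowledge, the resulting threshold for learning has not been identified before.

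## III. Background: guided dynamic games with exploration

### A. Problem settings

There are $N$ agents, a closed state space $X\subseteq\mathbb R^n$ with a norm $\|\cdot\|$, and a discount factor $\gamma\in(0,1)$. The Euclidean norm is $|\cdot|$. We fix a guide and let $u=(u^1,\dots,u^N)\in\mathbb R^m$ denote the *deviation* of the control from it. The dynamics are $x_{t+1}=f(x_t,u_t)$. As in [1], agent $i$ pays its stage cost plus a guidance term,
$$c^i(x,u)+\tfrac\rho2|u^i|^2 .$$

A *policy* is a bounded Borel map $a:X\to\mathbb R^m$, with $\|a\|_\infty=\sup_x|a(x)|$. The agents play $u_t=a(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Thus $a=0$ is the guide, and $\sigma=0$ means no exploration. After dropping an additive constant, the expected discounted cost $V_a^i$ satisfies $V_a^i(x)=\mathcal Q_a^i(x,a(x))$, where
$$\mathcal Q^i_a(x,b)=\tfrac\rho2|b^i|^2+\mathbb E\big[c^i(x,b+\sigma\xi)+\gamma V_a^i(f(x,b+\sigma\xi))\big].$$

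A policy is a *guided equilibrium* if no agent can lower its value at any state by changing its own policy. It is a *local guided equilibrium* if, for all $x$ and $i$, the action $a^i(x)$ is a local minimizer of $\mathcal Q_a^i(x,\cdot,a^{-i}(x))$. By policy improvement, $a$ is a guided equilibrium exactly when all these minimizers are global.

The *guided MA-PG dynamics* are
$$a_{k+1}=a_k-\eta\, g(a_k),\qquad g^i(a)(x)=\nabla_{b^i}\mathcal Q^i_a(x,a(x)).\tag{1}$$
This is the policy step of [1, Algorithm 1] with a fixed guide, an exact critic and a separate parameter for each state. For $\sigma>0$ it is natural policy gradient on the Gaussian means.

### B. Linear quadratic games

In the original control variables, an LQ game has dynamics $Ax+\sum_iB^iu^i$ and costs $x^\top Q^ix+u^{i\top}R^iu^i$, with $Q^i,R^i\succ0$ and $B^i\ne0$. Write $B=[B^1\cdots B^N]$. Let $-K^*x$ be a feedback Nash equilibrium with value matrices $P^i\succ0$ and closed loop $\bar A=A-BK^*$, so that $R^iK^{i*}=\gamma B^{i\top}P^i\bar A$.

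Define the $N\times m$ *externality matrix* $E(x)$ by the blocks
$$E^{ii}(x)=0,\qquad E^{il}(x)=2\gamma\,x^\top\bar A^\top P^iB^l\quad(l\ne i).$$
It records the first-order effect of agent $l$'s action on agent $i$'s cost-to-go. For $\xi\in\mathbb R^m$, let $\Xi(\xi)$ be the $m\times N$ block-diagonal matrix with blocks $\xi^1,\dots,\xi^N$.

**Assumption 1.** The matrix $\bar A$ is Schur stable and invertible, and the polynomial $\det\big(E(x)\,\Xi(B^\top\zeta)\big)$ in $(x,\zeta)$ is not identically zero.

For two players, Assumption 1 holds at every stabilizing equilibrium whenever $A$ is invertible. Indeed, $A=(I+\gamma\sum_iB^i(R^i)^{-1}B^{i\top}P^i)\bar A$, so $\bar A$ is invertible. The determinant is then a product of two nonzero bilinear forms.

## IV. Analysis: Amplification of policy errors in LQ games

We take the most favorable guide, namely $-K^*x$ itself. Then $a=0$ is stationary for all $\rho$ and $\sigma$. Let $\mathcal J$ be the linearization of the update (1) at $a=0$. Choose the state norm so that $\|\bar A\|<1$.

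**Theorem 1.** *Under Assumption 1, there are constants $\rho_0,c,C>0$, depending only on the game and $K^*$, such that the following hold for all $\rho\ge\rho_0$, $\sigma>0$ and $0<\eta\le1/\rho$.*

1. *For every policy $\varphi$, state $x$ and $k\ge0$,*
$$|\mathcal J^k\varphi(x)|\le\Big(1-\frac{\eta\rho}2\Big)^k\exp\Big(C\log^2\Big(2+\frac{\|x\|}{\rho\sigma}\Big)\Big)\|\varphi\|_\infty .$$
2. *For every $r\ge C\rho\sigma$,*
$$\sup_{k\ge0}\ \sup_{\|\varphi\|_\infty\le1}\ \sup_{\|x\|\le r}|\mathcal J^k\varphi(x)|\ \ge\ \exp\Big(c\log^2\frac r{\rho\sigma}\Big).$$

*Proof.* See Appendix A.

Guidance thus keeps amplification bounded on a ball of radius comparable to $\rho\sigma$. On larger balls, the amplification outgrows every power of $r/(\rho\sigma)$, and a smaller step size does not help. For a single agent, $E=0$ and there is no amplification.

The effect in Theorem 1 is transient. In nonlinear games, the same amplification acts on the costs themselves and can become permanent.

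## V. A sharp threshold in nonlinear games

### A. Convergence above the threshold

**Assumption 2.** There are $L>0$ and $\Lambda\ge0$ with $\gamma\Lambda<1$ such that
$$\|f(x,u)-f(x',u')\|\le\Lambda\|x-x'\|+|u-u'|,$$
$$|c^i(x,u)-c^i(x',u')|\le L(1+|u|+|u'|)\big(\|x-x'\|+|u-u'|\big).$$

The coefficient of $|u-u'|$ in the first line is a normalization of the state norm. Neither convexity nor differentiability is required. Set
$$\Gamma=\frac1{1-\gamma},\qquad M=\frac{8L}{1-\gamma\Lambda},\qquad r_0=\frac{\sigma}{8\sqrt N\,\Gamma}.$$

**Theorem 2.** *Let Assumption 2 hold, let $0<\sigma\le m^{-1/2}$, and suppose that*
$$\rho\sigma\ge32N^{3/2}\Gamma^2M.\tag{2}$$

1. *There is exactly one guided equilibrium $a^*$, and $\|a^*\|_\infty\le4N\Gamma M/\rho$.*
2. *Let $0<\eta\le1/\rho$ and $\|a_0\|_\infty\le r_0$. If each gradient in (1) is computed with uniform error at most $e\le\rho r_0/2$, then*
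$$\|a_k-a^*\|_\infty\le(1-\eta\rho/2)^k\|a_0-a^*\|_\infty+2e/\rho .$$

*Proof.* See Appendix B.

For Gaussian policies, guidance is a KL penalty with temperature $\rho\sigma^2$. Requiring that temperature to exceed a constant would demand $\rho\gtrsim\sigma^{-2}$. Condition (2) needs only $\rho\gtrsim\sigma^{-1}$.

### B. Failure below the threshold

In a static game with bounded second derivatives, a large fixed $\rho$ makes the pseudo-gradient strongly monotone for every $\sigma$. One might expect smoothness to remove the factor $1/\sigma$ in dynamic games too. It does not, even when the agents have identical costs.

Fix $\lambda\in(0,1)$ and put $\mu=\lambda/2$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,\infty)$. The state is $x=(z,q_1,q_2)$, where $z\in\mathbb R^2$ and each $q_i$ lies in the closed unit disc of $\mathbb C$. Two agents have scalar controls, and
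$$z^+=\mu z,\qquad q_i^+=\lambda\phi(z_1)e^{\mathrm iu^i}q_i,\qquad c^1=c^2=\tfrac12|u+\mathbf 1|^2+w(x),\tag{3}$$
where $\mathbf 1=(1,1)$. Each agent rotates its own planar state as that state contracts to the origin.

Write $\|\cdot\|_{C^s}$ for the largest supremum norm of a partial derivative of order at most $s$. If $\|w\|_{C^1}\le1$, Assumption 2 holds with $\Lambda=\lambda$ and $L=3$ in the norm $2\|\phi'\|_\infty|z_1|+|z_2|+\max_i|q_i|$.

**Theorem 3.** *Fix $\gamma,\lambda\in(0,1)$ and an integer $s\ge1$. There is $c_0>0$ such that, for every $\varepsilon\in(0,1)$, a single function $w\in C^\infty$ with $\|w\|_{C^s}\le\varepsilon$ has the following properties. Items 1 and 2 hold for every pair $(\rho,\sigma)$ with*
$$\rho>0,\qquad0\le\sigma\le c_0\,\frac{\rho}{(1+\rho)^2}.\tag{4}$$

1. *The game (3) has no local guided equilibrium.*
2. *If $\sigma>0$, there is a nonempty open set of states $x$ at which MA-PG fails as follows. For every $\eta\in(0,\frac1{1+\rho})$, every initial policy on $X\setminus\{x\}$, and Lebesgue-almost every value of $a_0(x)$,*
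$$\limsup_{k\to\infty}|g(a_k)(x)|\ge c_0\,\frac\rho{1+\rho}.$$
3. *For $\rho=0$, an equilibrium exists for every $\sigma\ge0$. If $\sigma>0$, then for every $a_0$ and all sufficiently small $\eta$, we have $g(a_k)(x)\to0$ at every state.*

*Proof.* See Appendix C.

The bound in item 2 does not depend on $\varepsilon$. For $\rho\ge1$, an arbitrarily small change of the cost leaves gradients of order one. Theorems 2 and 3 together give the threshold.

**Corollary 1.** *For the game in Theorem 3 there are $0<c<C$ with the following property. Let $\rho\ge1$ and $0\le\sigma\le1/\sqrt2$. If $\rho\sigma\ge C$, MA-PG with $0<\eta\le1/\rho$ converges linearly from the guide to the unique guided equilibrium. If $\rho\sigma\le c$, no local guided equilibrium exists, so no algorithm can converge to one.*

**Remark 1 (Guidance creates the conflict).** The agents in (3) disagree only because each pays for its own deviation. If both pay $\frac\rho2|u|^2$, the proof of item 3 applies for every $\rho$.

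**Remark 2 (Decaying the weight).** For small $\sigma$, region (4) covers weights from order $\sigma$ to order $1/\sigma$. A schedule that gradually decreases $\rho$ to zero from the range (2) must cross this interval, although the game has an equilibrium at both ends.

## VI. Conclusion

Over nonlinear policies, a guidance weight of order $1/\sigma$ suffices for convergence. A smaller order fails even for smooth, contracting, cooperative games. The same product $\rho\sigma$ determines the region in which guidance controls linearized policy errors in LQ games. The guarantee of [1] for linear policies therefore has a nonlinear counterpart, but in general only in the presence of exploration.

Our results concern a fixed guide, a fixed exploration variance and unrestricted policy means. Theorem 2 does not remove the bias of the guided equilibrium. The failing states in Theorem 3 depend on $(\rho,\sigma)$ and can lie far from the origin. Learned variances, guides recomputed during training, and the optimal dependence of (2) on $N$ and $\gamma$ remain open.

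## Appendix

We use standard facts about Gaussian smoothing. Let $\sigma>0$, let $F$ be Borel with polynomial growth, and set $\bar F(b)=\mathbb EF(b+\sigma\xi)$. Then $\nabla\bar F(b)=\sigma^{-1}\mathbb E[F(b+\sigma\xi)\xi]$. Since $|\mathbb E[Z\xi]|\le\|Z\|_{L^2}$,
$$|\nabla\bar F(b)-\nabla\bar F(b')|\le\sigma^{-1}\|F(b+\sigma\xi)-F(b'+\sigma\xi)\|_{L^2}.\tag{5}$$
If $F$ is bounded, then $\bar F$ is real analytic and
$$|\nabla\bar F|\le\|F\|_\infty/\sigma,\qquad\|\nabla^2\bar F\|\le2\|F\|_\infty/\sigma^2.\tag{6}$$

Define $W_a^i=V_a^i-V_0^i$ and $\alpha^i(x,b)=\mathcal Q_0^i(x,b)-V_0^i(x)-\frac\rho2|b^i|^2$. Then
$$\mathcal Q_a^i(x,b)-V_0^i(x)=\tfrac\rho2|b^i|^2+\alpha^i(x,b)+\gamma\,\mathbb E\,W_a^i(f(x,b+\sigma\xi)).\tag{7}$$
Telescoping along the trajectory generated by $a$ gives the performance difference identity
$$W_a^i(x)=\sum_{t\ge0}\gamma^t\,\mathbb E_x^a\big[\tfrac\rho2|a^i(x_t)|^2+\alpha^i(x_t,a(x_t))\big].\tag{8}$$

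### A. Proof of Theorem 1

Here $c,C$ depend only on the game and $K^*$, and may change between lines. Let $\lambda=\|\bar A\|<1$ and $\lambda_-=\|\bar A^{-1}\|^{-1}$. Under the guide,
$$x_t=\bar A^tx+\sigma n_t,\qquad n_t=\sum_{j<t}\bar A^{t-1-j}B\xi_j .$$
The Gaussian vectors $n_t$ have uniformly bounded covariance.

**Linearization.** The Nash condition gives $\alpha^i(x,b)=(E(x)b)_i+b^{i\top}R^ib^i+\gamma b^\top B^\top P^iBb$. As $\epsilon\to0$, the finite-horizon trajectory laws under $\epsilon\varphi$ converge in total variation to those under the guide, and the state moments are uniformly bounded. By (8), $W_{\epsilon\varphi}/\epsilon\to\sum_t\gamma^t\mathbb E_x[E(x_t)\varphi(x_t)]$, with a uniform linear growth bound. Applying the Gaussian gradient formula to (7) yields
$$\mathcal J=I-\eta(\rho I+H+\mathcal D),\qquad\mathcal D\varphi(x)=\frac1\sigma\sum_{t\ge1}\gamma^t\,\mathbb E_x\big[\Xi(\xi_0)E(x_t)\varphi(x_t)\big],$$
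where $H$ is the constant matrix with blocks $2\delta_{il}R^i+2\gamma B^{i\top}P^iB^l$.

**1)** For $p\ge0$, let $\Omega(p)=\prod_{j\ge0}(1+\lambda^jp)$. This function is increasing and satisfies
$$\Omega(p)=(1+p)\Omega(\lambda p),\qquad\Omega(p+p')\le\Omega(p)\Omega(p'),\qquad\log\Omega(p)\le C\min\{p,\log^2(2+p)\}.$$
Put $p(x)=C_*\|x\|/(\rho\sigma)$ and $\|\varphi\|_\Omega=\sup_x|\varphi(x)|/\Omega(p(x))$, with $C_*\ge1$ to be chosen. If $\rho\ge C_*$ and $t\ge1$, then $p(x_t)\le\lambda p(x)+\|n_t\|$. Hence
$$p(x_t)\,\Omega(p(x_t))\le\Omega(p(x))\,(1+\|n_t\|)\,\Omega(\|n_t\|).$$
Since $\|E(x_t)\|/\sigma\le C\rho\,p(x_t)/C_*$, we obtain $\|\mathcal D\|_\Omega\le C\rho/C_*$. This bound also holds with absolute values inside the expectations.

Choose $C_*$ so that $\|\mathcal D\|_\Omega\le\rho/4$, and take $\rho_0\ge\max\{C_*,4\|H\|\}$. Then $\|\mathcal J\|_\Omega\le1-\eta\rho/2$, which proves item 1.

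**2)** *Removing the step size.* The function
$$\psi=\sum_{k\ge0}\frac{\eta\rho}{(1+\eta\rho)^{k+1}}\mathcal J^k\varphi=\rho\,(2\rho I+H+\mathcal D)^{-1}\varphi$$
is a convex combination of the iterates, so it suffices to make $\psi$ large. We may use complex $\varphi$ at the cost of a factor 2.

Let $G=\rho(2\rho I+H)^{-1}$, so that $\|G\|\le1$ and $\psi=\sum_l(-G\mathcal D/\rho)^lG\varphi$. Expand each term by the Markov property and collect the terms with the same final time. Absolute convergence justifies this rearrangement. We get $\psi(x)=\sum_{t\ge0}\mathbb E_x[\Pi_t\varphi(x_t)]$, where $\Pi_0=G$ and
$$\Pi_t=-\gamma^t\,G\,\Xi(\xi_0)\prod_{j=1}^{t-1}\Big(I-\frac{E(x_j)G\,\Xi(\xi_j)}{\rho\sigma}\Big)\frac{E(x_t)G}{\rho\sigma}.$$
The product is ordered from left to right.

Let $z=r/(\rho\sigma)\ge1$ and $\|x\|\le r$. Young's convolution inequality gives $\sum_{j<t}\|n_j\||\xi_j|\le C\sum_{j<t}|\xi_j|^2$. Therefore, for $t\ge1$,
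$$\|\Pi_t\|\le C\gamma^t\,|\xi_0|\,(z+\|n_t\|)\prod_{j<t}(1+C\lambda^jz|\xi_j|)\ \exp\Big(\frac C\rho\sum_{j<t}|\xi_j|^2\Big).$$
By independence, the product has $L^8$ norm at most $e^{Cz}$. For large $\rho_0$, the exponential has $L^8$ norm at most $\gamma^{-t/2}$. Hölder's inequality gives
$$\|\Pi_t\|_{L^2}\le\gamma^{t/2}e^{Cz}.\tag{9}$$

*Isolating one time.* Let $d=\lfloor c_1\log z\rfloor$, where $c_1>0$ is small enough that $\lambda_-^d\ge z^{-1/4}$. Take $z$ large, so that $d\ge1$. Fix unit vectors $\hat x,\zeta,v$, to be chosen below. Set $\epsilon=(1-\lambda)/3$ and $r_d=r\|\bar A^d\hat x\|$, and define
$$\varphi(y)=e^{\mathrm i\zeta\cdot y/\sigma}\,v\ \mathbb 1\{(1-2\epsilon)r_d\le\|y\|\le(1+\epsilon)r_d\}.$$

Consider $x=\tau r\hat x$ with $\tau\in[1-\epsilon,1]$. The point $\bar A^dx$ lies inside this annulus with margin $\epsilon r_d$. Every $\bar A^tx$ with $t\ne d$ lies outside it with the same margin. Since $r_d/\sigma\ge z^{3/4}$, we have $\Pr(\sigma\|n_t\|\ge\epsilon r_d)\le Ce^{-cz^{3/2}}$. By (9) and Cauchy–Schwarz,
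$$\big|\psi(x)-e^{\mathrm i\zeta\cdot\bar A^dx/\sigma}\,\mathbb E[\Pi_de^{\mathrm i\zeta\cdot n_d}]v\big|\le Ce^{Cz-cz^{3/2}}\le C.\tag{10}$$

The expectation in (10) is a matrix polynomial in $\tau$ of degree at most $d$. Put $\beta_j=B^\top(\bar A^\top)^{d-1-j}\zeta$ for $0\le j<d$, and note that $\sum_j|\beta_j|^2\le C$. Since $\mathbb E[\xi e^{\mathrm i\beta\cdot\xi}]=\mathrm i\beta e^{-|\beta|^2/2}$, the coefficient of $\tau^d$ is
$$(-\mathrm i\gamma z)^d\,e^{-\sum_{j<d}|\beta_j|^2/2}\,Z,\qquad Z=\Big(\prod_{j=0}^{d-1}G\,\Xi(\beta_j)E(\bar A^{j+1}\hat x)\Big)G .$$

*Bounding $Z$ from below.* With $\beta_d:=B^\top\zeta$,
$$\det\big(E(\hat x)Z\,\Xi(\beta_d)\big)=\prod_{j=0}^d\det\big(E(\bar A^j\hat x)\,G\,\Xi(\beta_j)\big).$$
Each factor is a polynomial, homogeneous of degree $N$ in $\hat x$ and in $\zeta$. For large $\rho_0$, the matrix $G$ is close to $I/2$. Assumption 1 then shows that each factor has maximum modulus at least $e^{-Cd}$ on the product $\mathcal V\subset\mathbb R^{2n}$ of the two unit balls.

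The Remez inequality of [14] states that a real polynomial $p$ of degree at most $l$ satisfies
$$\sup_{\mathcal V}|p|\le(8n\,|\mathcal V|/|S|)^l\sup_S|p|$$
for every convex body $\mathcal V\subset\mathbb R^{2n}$ and every $S\subset\mathcal V$ of positive measure. So each factor is below $(16n(d+1))^{-2N}$ times its maximum on at most a fraction $1/(2(d+1))$ of $\mathcal V$. Choose $(\hat x,\zeta)$ outside these $d+1$ sets. Normalizing both vectors can only increase the factors. Thus $\|Z\|\ge e^{-Cd^2}$, and we choose $v$ with $|Zv|=\|Z\|$.

By Chebyshev's extremal theorem, a monic polynomial of degree $d$ reaches modulus at least $(\epsilon/4)^d$ on any interval of length $\epsilon$. Hence (10) gives, for some $\tau$,
$$|\psi(x)|\ge z^de^{-Cd^2}-C.$$
The constant in the exponent does not depend on $c_1$. Taking $c_1$ small and then $z$ large proves item 2. ∎

### B. Proof of Theorem 2

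Coupling the noise along two trajectories shows that $V_0^i$ is $3L/(1-\gamma\Lambda)$-Lipschitz. Fix $x$ and let $F(u)=c^i(x,u)+\gamma V_0^i(f(x,u))$. Since $\|\sigma\xi\|_{L^2}\le1$,
$$\|F(b+\sigma\xi)-F(b'+\sigma\xi)\|_{L^2}\le M\max\{1,|b|,|b'|\}\,|b-b'|.$$
Together with (5) and $\alpha^i(x,0)=0$, this gives
$$|\alpha^i(x,b)|\le M|b|\max\{1,|b|\};\qquad|\nabla_b\alpha^i|\le M,\quad\|\nabla_b^2\alpha^i\|\le M/\sigma\quad\text{for }|b|\le1.\tag{11}$$
Condition (2) reads $4N\Gamma M\le\rho r_0$. Also $r_0\le1/8$.

**Contraction.** Let $\Phi(a)=a-g(a)/\rho$, and let $\|a\|_\infty,\|a'\|_\infty\le r_0$. By (8) and (11),
$$\|W_a^i\|_\infty\le\omega:=\Gamma\rho r_0^2,\qquad\text{where}\quad\omega/\sigma=\rho r_0/(8\sqrt N).$$
By (6) and (7), $\|\Phi(a)\|_\infty\le\sqrt N(M+\omega/\sigma)/\rho\le r_0/2$. Evaluating (7) at $b=a(x)$ and at $b=a'(x)$ and subtracting gives
$$\|W_a^i-W_{a'}^i\|_\infty\le\Gamma(\rho r_0+M+\omega/\sigma)\|a-a'\|_\infty\le\tfrac{11}8\Gamma\rho r_0\|a-a'\|_\infty .$$
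Using (6) and (11) again,
$$\|\Phi(a)-\Phi(a')\|_\infty\le\frac{\sqrt N}{\rho\sigma}\Big(M+\frac{2\omega}\sigma+\frac{11}8\Gamma\rho r_0\Big)\|a-a'\|_\infty\le\tfrac14\|a-a'\|_\infty .$$
So $g$ has a unique zero $a^*$ in the ball of radius $r_0$.

**1)** Fix $x$ and set $b^{-i}=a^{-i*}(x)$. On $|b|\le1$, the Hessian of (7) in $b^i$ is at least $\rho-M/\sigma-2\omega/\sigma^2>0$. Hence $a^{i*}(x)$ minimizes (7) there, with value at most $\omega$.

If $|b|>1$, then $|b^i|^2\ge|b|^2/2$, so (7) is at least $\rho/4-M-\omega$. This exceeds $\omega$, because $M\le\rho/32$ and $\omega\le\rho/64$. Thus $a^*$ is a guided equilibrium.

Now let $a$ be any guided equilibrium. Put $R=\|a\|_\infty$ and $\beta=\Gamma MR\max\{1,R\}$. Agent $i$ could switch to $a^i\equiv0$, so (8) and (11) give
$$\tfrac\rho2|a^i(x)|^2-\beta\le W_a^i(x)\le\beta.$$
Summing over $i$ yields $\rho R^2\le4N\Gamma MR\max\{1,R\}$. Since $4N\Gamma M<\rho$, this forces $R\le4N\Gamma M/\rho\le r_0$. As $g(a)=0$, we conclude that $a=a^*$.

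**2)** The update equals $(1-\eta\rho)a_k+\eta\rho\,\Phi(a_k)$ plus an error of size at most $\eta e$. It preserves the ball of radius $r_0$, and
$$\|a_{k+1}-a^*\|_\infty\le(1-\eta\rho/2)\|a_k-a^*\|_\infty+\eta e.$$
Iterating proves the claim. ∎

### C. Proof of Theorem 3

Lemma 1 builds a stage game in which all stationary points repel. Lemma 2 controls backward induction over arbitrarily many stages. We then use backward induction to grow that stage game from an arbitrarily small cost. For a pair of functions $U=(U^1,U^2)$ on $\mathbb R^2$, write $\partial U=(\partial_1U^1,\partial_2U^2)$. The agent other than $i$ is $i'$.

**Lemma 1.** *There exist $P>0$, $\delta\in(0,1)$, and real $P$-periodic trigonometric polynomials $U^1,U^2$ whose frequencies satisfy $k_1k_2(k_1-k_2)\ne0$, with the following property. If $\|\tilde U-U\|_{C^2}\le2\delta$ and $|y|\le\delta$, then $F(v)=v+\partial\tilde U(y+v)$ satisfies*
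$$\|\nabla F+I\|\le\tfrac14\ \text{ on }D:=\{v:|v+y|\le\tfrac12\},\qquad|F|\ge\tfrac14\ \text{ outside }D.$$

*Proof.* Let $F_0$ rotate $v$ by an angle that depends smoothly on $|v|$, equals $\pi$ for $|v|\le\frac12$, and equals $0$ for $|v|\ge1$. The field $F_0-\mathrm{id}$ is supported in the unit disc and bounded by 2. Let $e_P$ be its periodization with period $P\ge10$ in each coordinate. Then $v+e_P(v)$ equals $-v$ for $|v|\le\frac12$, and has modulus at least $\frac12$ elsewhere.

The Fourier projections of $e_P$ onto $k_1=0$, $k_2=0$ and $k_1=k_2$ are its averages along closed lines in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. These averages, and the mean, have $C^1$ norm $O(1/P)$. Take $P$ large, remove these frequencies, and truncate the Fourier series. The resulting field $e$ is as close to $e_P$ in $C^1$ as we wish.

Dividing the coefficients of $e^i$ by $\mathrm ik_i$ gives $U$ with $\partial U=e$. The claim follows for small $\delta$. ∎

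Next, let $\kappa\ge1$ and $\tau\in[0,1]$. Let $\mathcal MW(y)=\gamma\,\mathbb EW(y+\zeta)$, where $\zeta$ is a random vector in $\mathbb R^2$. Let $\psi_0,\psi_1$ be real trigonometric polynomials, and set $\psi_j=0$ for $j\ge2$. Consider the stage costs
$$\tfrac12(v^i)^2+\kappa v^{i'}+\tfrac\tau2(v^{i'})^2+\mathcal MW_j^i(y+v)+\psi_{j+1}(y).\tag{12}$$
Starting from $W_0=\psi_0\mathbf 1$, define $W_{j+1}^i(y)$ as the value of (12) at the solution of the first-order conditions
$$v=-\partial\mathcal MW_j(y+v).\tag{13}$$
The linear part of this recursion is
$$Y_0=\psi_0\mathbf 1,\qquad Y_{j+1}=\mathcal LY_j+\psi_{j+1}\mathbf 1,\qquad(\mathcal LY)^i=\mathcal MY^i-\kappa\,\partial_{i'}\mathcal MY^{i'}.\tag{14}$$
Fix a depth $d\ge2$. Let $\|\cdot\|_j$ be the supremum of both components over the complex strip $\max_i|\operatorname{Im}y_i|<2(d-j)+2$.

**Lemma 2.** *Let $C_1\ge1$ and $\kappa\ge48C_1^3$, and suppose that*
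$$\|Y_j\|_j<\epsilon_j:=C_1(C_1/\kappa)^{d-j}\qquad(0\le j\le d).\tag{15}$$
*Then, for $j<d$ and real $y$, the right side of (13) is a $\frac12$-contraction of $\mathbb R^2$ in the maximum norm. The functions $W_0,\dots,W_d$ are well defined and analytic, and $\|\mathcal M(W_d-Y_d)\|_{C^2}\le96C_1^4/\kappa$.*

*Proof.* The operator $\mathcal M$ averages real translations, so it does not increase any strip norm. Suppose that $W_j$ is holomorphic with $\|W_j\|_j\le\epsilon\le\frac16$. On the strip narrower by 1, Cauchy's estimates bound the first derivatives of $\mathcal MW_j$ by $\epsilon$. They also make $\partial\mathcal MW_j$ Lipschitz with constant $3\epsilon$ in the maximum norm. This gives the contraction on $\mathbb R^2$.

For $y$ in the strip narrower by 2, the same contraction on the complex polydisc $|v|_\infty\le\epsilon$ gives a holomorphic solution of (13). It satisfies $|v+\partial\mathcal MW_j(y)|_\infty\le3\epsilon^2$. Substituting in (12),
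$$\|W_{j+1}-\mathcal LW_j-\psi_{j+1}\mathbf 1\|_{j+1}\le(1+3\kappa+2)\epsilon^2\le6\kappa\epsilon^2 .$$
Cauchy's estimates also give $\|\mathcal LW\|_{j+1}\le2\kappa\|W\|_j$.

We claim that $\|W_j-Y_j\|_j\le48C_1^2\epsilon_j^2/\kappa$. This holds at $j=0$. If it holds at some $j<d$, then $\|W_j\|_j\le2\epsilon_j\le\frac16$, and so
$$\|W_{j+1}-Y_{j+1}\|_{j+1}\le(96C_1^2+24\kappa)\epsilon_j^2\le48\kappa\epsilon_j^2=48C_1^2\epsilon_{j+1}^2/\kappa .$$
At $j=d$ the bound is $48C_1^4/\kappa$. One more application of Cauchy's estimates finishes the proof. ∎

*Proof of Theorem 3.*

**Layers.** Let $I=(1.1,1.4)$. Fix a depth $d$, a label $\ell\in\mathbb N$, and $t_1,t_2,r_1,r_2\in I$. For $0\le j\le d+1$, *layer $j$* is the torus
$$z=\mu^{-j}(t_1,\ell+t_2),\qquad q_i=\tfrac12r_i\lambda^{d+1-j}e^{\mathrm i\theta_i}.$$
The dynamics send layer $j+1$ to layer $j$ by $\theta\mapsto\theta+u$. They send all of layer 0 to one state, whatever the actions.

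For a scale $h>0$, write $\theta=hy$ and $b=-\mathbf 1/(1+\rho)+hv$. Measure costs in units of $(1+\rho)h^2$, and discard terms that are constant on a layer. Suppose that in these units $w$ equals $\psi_j(y)$ on layer $j$, and that the values on layer $j$ are $W_j$. Expanding $\frac12|b+\mathbf 1|^2+\frac\rho2(b^i)^2$ shows that $\mathcal Q^i_a$ on layer $j+1$ is exactly (12), with
$$\kappa=\frac\rho{(1+\rho)^2h},\qquad\tau=\frac1{1+\rho},\qquad\zeta=\frac1h\Big(\sigma\xi-\frac{\mathbf 1}{1+\rho}\Big).\tag{16}$$
On layer 0 the same formula holds with $\psi_0$ and without the continuation term.

**A cost for one pair $(\rho,\sigma)$.** On the Fourier mode $k$, the operator $\mathcal L$ acts as
$$m(k)\begin{pmatrix}1&-\mathrm i\kappa k_2\\-\mathrm i\kappa k_1&1\end{pmatrix},$$
where $m(k)$ is the multiplier of $\mathcal M$. If $\sigma\le h$, then $|m(k)|\ge\gamma e^{-|k|^2/2}$.

We work in the finite-dimensional space spanned by the frequencies of $U$. There $\mathcal M^{-1}$ is bounded, and $\mathcal L^{-1}=O(1/\kappa)$ for large $\kappa$, because $k_1k_2\ne0$. Set $Y_j=\mathcal L^{j-d}\mathcal M^{-1}U$ for $1\le j\le d$. Since $k_1\ne k_2$, we can define $\psi_0$ and $\psi_1$ by
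$$\kappa(\partial_1-\partial_2)\mathcal M\psi_0=Y_1^1-Y_1^2,\qquad\psi_1=Y_1^1-(\mathcal L(\psi_0\mathbf 1))^1 .$$
Then (14) holds and $\mathcal MY_d=U$.

A Fourier mode grows at most exponentially with the width of a strip. Hence there is $C_1\ge1$, depending only on $U$ and $\gamma$, with the following property. Whenever $\kappa\ge C_1$ and $\sigma\le h$, inequality (15) holds for every $d$, and the coefficients of $\psi_0,\psi_1$ are at most $C_1(C_1/\kappa)^{d-1}$. Define
$$\kappa_0=\max\{P,\ 2C_1\lambda^{-s},\ 192C_1^4/\delta\},\qquad c_0=1/(12\kappa_0).$$

Given $(\rho,\sigma)$ in (4), choose $h$ with $2\pi/h\in P\mathbb N$ and $\kappa\in[\kappa_0,2\kappa_0]$. This is possible because the admissible values of $\kappa$ are the multiples of a number smaller than $P$. Then $\sigma\le h$, and $\psi_j(\theta/h)$ is well defined on the torus.

Let $\chi$ be smooth, supported in $[1,\frac32]$, and equal to 1 on $I$. Put
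$$w_\ell(x)=(1+\rho)h^2\sum_{j=0}^1\chi(\mu^jz_1)\,\chi(\mu^jz_2-\ell)\prod_{i=1}^2\chi\big(2\lambda^{j-d-1}|q_i|\big)\ \psi_j(\theta/h).$$
This smooth function has the required values on all layers with label $\ell$. It vanishes on all layers with other labels, of any depth. Its $C^s$ norm is $O(\lambda^{-ds}(C_1/\kappa)^d)=O(2^{-d})$, with constants independent of $d$ and $\ell$. Choose $d$ so that this norm is at most $\varepsilon$.

**One cost for all pairs.** Keep $h$, $d$ and $w_\ell$ fixed, and vary $(\rho,\sigma)$ in $(0,\infty)\times[0,\infty)$. The rescaled functions $\psi_j$ and the solution of (14) vary continuously in a finite-dimensional space. So throughout a neighborhood of the original pair, (15) continues to hold, as do
$$\kappa_0/2<\kappa<3\kappa_0,\qquad\|\mathcal MY_d-U\|_{C^2}<\delta.$$
In that neighborhood, Lemma 2 gives
$$\|\mathcal MW_d-U\|_{C^2}\le2\delta.\tag{17}$$

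Countably many such neighborhoods cover the region (4). Give them distinct labels, and let $w=\sum_\ell w_\ell$. The supports are disjoint and locally finite, so $w$ is smooth and $\|w\|_{C^s}\le\varepsilon$. Every pair in (4) now has a family of layers on which Lemma 2 and (17) hold.

**1)** Suppose that $a$ is a local guided equilibrium. On layer 0 it must choose $v=0$, so its values there are $W_0$. Inductively, it satisfies (13) on layers $1,\dots,d$. By Lemma 2, its values on those layers are $W_1,\dots,W_d$.

On layer $d+1$ with $|y|<\delta$, the rescaled pseudo-gradient is $F(v)=v+\partial\mathcal MW_d(y+v)$. By (17) and Lemma 1, every zero of $F$ lies in $D$, where $\partial_iF^i\le-\frac34$. Each agent's action is therefore a strict local maximizer of its own cost, which is a contradiction.

**2)** As $t_1,t_2,r_1,r_2$ range over $I$, the states of layer $d+1$ with $|y|<\delta$ form an open set. Fix such a state $x$, and put $\nu=\eta(1+\rho)\in(0,1)$.

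On layer 0 the update is $v\mapsto(1-\nu)v$, so the values converge uniformly to $W_0$, modulo constants. Suppose the same holds for $W_j$ on layer $j<d$. By (6) and Lemma 2, the update on layer $j+1$ is a $(1-\nu/2)$-contraction plus an error that tends uniformly to zero. So the actions converge uniformly to the solution of (13), and the values converge to $W_{j+1}$.

It follows that the update at $x$ has the form
$$v_{k+1}=T_k(v_k):=v_k-\nu F_k(v_k),\qquad\|F_k-F\|_{C^1}\to0 .$$
The maps $F_k$ do not depend on $a_0(x)$, because no trajectory returns to $x$.

For all large $k$ we have $\|\nabla F_k+I\|\le\frac12$ on $D$, so $T_k$ expands distances between points of $D$ by at least $1+\nu/2$. For each such $k$, at most one value of $v_k$ therefore has its entire future in $D$. The composition $T_{k-1}\circ\dots\circ T_0$ is real analytic. It is nonconstant, since it equals $(1-\nu)^k\,\mathrm{id}$ plus a bounded map. The preimage of a point is thus a null set.

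Hence, for almost every $v_0$, we have $v_k\notin D$ infinitely often. Lemma 1 gives $\limsup_k|F_k(v_k)|\ge\frac14$. In the original units, by (16),
$$\limsup_k|g(a_k)(x)|\ge\frac{(1+\rho)h}4=\frac\rho{4\kappa(1+\rho)}\ge c_0\,\frac\rho{1+\rho}.$$

**3)** At $\rho=0$ the agents share one value function. The Bellman operator for joint minimization is a contraction on bounded continuous functions. Its minimizers are uniformly bounded, because the stage cost is coercive in $u$. A Borel selection of minimizers is jointly optimal, and hence an equilibrium.

Now let $\sigma>0$. All values are at least $-\Gamma$. As long as $V_{a_k}\le V_{a_0}$, the bound (6) shows that the Hessian of $\mathcal Q_{a_k}(x,\cdot)$ has norm at most $\beta=1+2\max\{\Gamma,\|V_{a_0}\|_\infty\}/\sigma^2$. For $\eta\le1/\beta$, the descent lemma and policy improvement give
$$V_{a_{k+1}}(x)\le\mathcal Q_{a_k}(x,a_{k+1}(x))\le V_{a_k}(x)-\tfrac\eta2|g(a_k)(x)|^2 .$$
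By induction this holds for all $k$. Therefore $\sum_k|g(a_k)(x)|^2<\infty$ at every state. ∎
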